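\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof That Perfect Classifiers\\ Can Have Off-Manifold Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a network that never makes a mistake have gradients that point along the data manifold? Bordt, Upadhyay, Akata and von Luxburg showed that it need not. In every dimension $d>1$, a maximum-margin two-layer ReLU network with zero test error can have its gradient tangent to the manifold on more than 49\% of the data and normal to it on more than 49\%. We give a short, self-contained proof of this theorem. The manifold is a rounded square drawn on a bent plane, and the optimality of the network follows from one chain of elementary inequalities. The proof also shows that the maximizer is unique and that the two proportions can be exactly $p$ and $1-p$, for any $p\in(0,1)$.
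\end{abstract}

\section{Introduction}
\label{sec:intro}

Many methods for explaining an image classifier start from its input gradient. Bordt et al.\ \cite{bordt} gave evidence that people find such explanations more meaningful when they lie close to the tangent space of the data manifold. One might hope that an accurate classifier has this property automatically. Their Theorem~1 rules this out:
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
In each dimension $d>1$, some distribution on a manifold admits a maximum-margin two-layer ReLU network that has zero test error, and whose gradient is tangent with probability above $0.49$ and normal with probability above $0.49$.
\end{minipage}}
\end{center}

\noindent{\bf To see where the original proof spends its effort}, note that it has two parts. The first constructs a closed walk along the edges of a hypercube and balances the lengths of its pieces, separately in even and odd dimensions. The second checks the optimality conditions of Chizat and Bach \cite[Proposition~12]{chizat} for a network with two neurons, which leads to two constrained maximization problems.

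{\bf To shorten both parts}, we change the example. We draw one curve in the plane and carry it to every dimension with a single formula. We also place the two classes far enough apart that a crude bound on the margin is exact (Sec.~\ref{sec:overview}). This gives the theorem in a slightly stronger form (Sec.~\ref{sec:result}). The complete proof is Appendix~\ref{apx:proof}, and it uses no result from the literature on neural networks.

\section{Related Work}
\label{sec:related}

{\bf Gradients and the data manifold.} The theorem is due to Bordt et al.\ \cite{bordt}, whose proof builds on Shah et al.\ \cite{shah}. We keep their plan: two support vectors on the first axis force a two-neuron network that depends only on $x_1$, and the data lie on a curve that runs partly along this axis and partly across it. In related work, Anders et al.\ \cite{anders} manipulate explanations by altering a model away from the manifold, and Srinivas et al.\ \cite{srinivas} characterize tangent gradients through robustness to off-manifold noise.

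{\bf Maximum-margin networks with two neurons.} The calculation closest to ours is that of Morwani et al.\ \cite{morwani}. They identify the maximum-margin network for distributions with conditionally independent coordinates, one of which separates the classes with margin $\gamma\ge1$. At $\gamma=1$ their network is the one below, so neither its formula nor its uniqueness is a new phenomenon. They fix the size of the output weight by homogeneity and then maximize separately for each of its signs. The step of discarding one ReLU term appears there too. Their theorem concerns densities on $\R^d$ and does not address tangent spaces. Two-neuron solutions also arise for orthogonally separable data \cite{phuong} and for symmetric, linearly separable data \cite{lyu}.

{\bf Bounding the margin.} Bounding a minimum by an average over support vectors is weak duality, the easy direction of the criterion in \cite{chizat}. Bounding a product of weights by a sum of squares is also standard \cite{neyshabur}. Our contribution is an example, and a way of combining these two steps, that leaves no optimization problem to solve.

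\section{Overview of the proof: A square and two support vectors}
\label{sec:overview}

\subsection{Background}

\paragraph{Networks and margins.}
The setting is that of \cite{bordt}. Write $u_+=\max(u,0)$ and $e_1=(1,0,\dots,0)$. A neuron is a point $(w,a,b)$ of the unit sphere $\mathbb{S}^{d+1}\subset\R\times\R^d\times\R$, and a network is a probability measure $\nu\in\mathcal{P}(\mathbb{S}^{d+1})$. Its output, and its margin on a compactly supported distribution $\D$ of labeled points, are
\[
f(\nu,x)=\mathbb{E}_{(w,a,b)\sim\nu}\,w\,(\langle a,x\rangle+b)_+,
\qquad
m(\nu)=\min_{(x,y)\in\supp\D}y\,f(\nu,x).
\]
The predicted label is the sign of $f(\nu,x)$. A maximum-margin classifier is a maximizer of $m$.

\paragraph{Tangent spaces.}
At a point $x$ of a smooth curve in $\R^d$, the tangent space $\T_x$ is the line spanned by the velocity of a regular parametrization. Its orthogonal complement is $\T_x^\perp$.

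\subsection{How do we get a curve in every dimension?}

A square already has sides parallel to $e_1$ and sides orthogonal to $e_1$ (Figure~\ref{fig:square}). Placing it flat in $\R^d$ would suffice for the boxed statement. The curve of \cite{bordt}, however, lies in no proper subspace. To retain this, we bend the plane by the map $(s,t)\mapsto(s,t,t^2,\dots,t^{d-1})$. Horizontal sides stay parallel to $e_1$. Vertical sides keep a constant first coordinate, so they stay orthogonal to $e_1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.55]
\fill[black!8] (-1,-1) rectangle (1,6.6);
\draw[rounded corners=0.5cm] (-3,0) rectangle (3,6);
\draw[line width=2.5pt,red] (1,0)--(2,0) (3,1)--(3,2);
\draw[line width=2.5pt,blue] (-1,0)--(-2,0) (-3,1)--(-3,2);
\fill (1,0) circle (4pt) node[below] {$e_1$};
\fill (-1,0) circle (4pt) node[below] {$-e_1$};
\draw[->,thick] (3,1.5)--(4,1.5);
\draw[->,thick] (-3,1.5)--(-2,1.5);
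\draw[->,thick] (1.05,0.45)--(2.05,0.45);
\draw[->,thick] (-2.05,0.45)--(-1.05,0.45);
\node at (4.8,3.5) {$y=1$};
\node at (-4.8,3.5) {$y=-1$};
\end{tikzpicture}
\caption{The example for $d=2$. The data lie on the four thick segments and avoid the shaded slab $|x_1|<1$. The two dots are the support vectors, and the arrows show the gradient.}
\label{fig:square}
\end{figure}

\subsection{Why does a crude bound suffice?}

Suppose the support vectors are $\pm\epsilon e_1$. The activations of a neuron at these two points both lie in $[0,\epsilon|a_1|+|b|]$, so they differ by at most $\epsilon|a_1|+|b|$. For the small $\epsilon$ used in \cite{bordt}, the resulting bound on the margin is not attained, because the neurons that maximize it are active at both points. For $\epsilon=1$, the vectors $(e_1,1)$ and $(-e_1,1)$ are orthogonal. A neuron with $(a,b)$ pointing along one of them then outputs zero at the other point, and the bound loses nothing.

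\section{Results}

\subsection{A perfect classifier can split its gradients in any proportion}
\label{sec:result}

The case $p=1/2$ of the following statement implies Theorem~1 of \cite{bordt}. We prove it in Appendix~\ref{apx:proof}. Table~\ref{tab:comparison} compares the two proofs.

\begin{theorem}[{\bf Tangent and normal gradients at zero test error}]
\label{thm:main}
Let $d>1$ and $p\in(0,1)$. There are a smooth simple closed curve $\M_d\subset\R^d$, contained in no affine hyperplane, and a distribution $\D$ on $\M_d\times\{-1,1\}$, with equally likely labels and a density with respect to arc length, such that the margin $m$ has exactly one maximizer $\nu^\star\in\mathcal{P}(\mathbb{S}^{d+1})$. This maximizer has zero test error, its gradient exists and is nonzero almost surely, and
\[
\mathbb{P}_{(x,y)\sim\D}\big(\nabla_xf(\nu^\star,x)\in\T_x\big)=p,
\qquad
\mathbb{P}_{(x,y)\sim\D}\big(\nabla_xf(\nu^\star,x)\in\T_x^\perp\big)=1-p.
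\]
\end{theorem}

\begin{table}[ht]
\centering
\small
\caption{The steps of the two proofs.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Bordt et al.\ \cite{bordt} & Appendix~\ref{apx:proof}\\
\midrule
Curve & hypercube walk, closed according to the parity of $d$ & one square for all $d$\\
Optimality & criterion of \cite{chizat} and two constrained problems & inequality \eqref{eq:bound}\\
Proportions & balanced lengths, small corners and a small gap & a coin flip\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The argument also covers uniform data and narrow gaps}
\label{sec:variants}

The example in \cite{bordt} has two features that its theorem does not ask for: the data are uniform on the part of the curve outside a slab, and the slab is narrow. Our argument accommodates both. For uniform data, we enlarge the square. For a narrow slab, one more inequality certifies the original network of \cite{bordt}, again without optimality conditions. Both variants are proved in Appendix~\ref{apx:variants}, and neither is needed for Theorem~\ref{thm:main}.

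\section{Conclusion}

In this example, two data points determine the maximum-margin network. The remaining data only have to stay on the correct side of a slab, so their tangent directions can be chosen after the gradient is known. Like the original theorem, the result concerns the maximizer of the margin on a constructed distribution. It makes no claim about the convergence of training, or about how often gradients are misaligned on natural images.

\begin{thebibliography}{9}
\small

\bibitem{anders}
C.~J. Anders, P.~Pasliev, A.-K. Dombrowski, K.-R. M\"uller, and P.~Kessel.
Fairwashing explanations with off-manifold detergent.
In \emph{ICML}, 2020. arXiv:2007.09969.

\bibitem{bordt}
S.~Bordt, U.~Upadhyay, Z.~Akata, and U.~von Luxburg.
The manifold hypothesis for gradient-based explanations.
arXiv:2206.07387, 2022. Short version in \emph{CVPR Workshops}, 2023.

\bibitem{chizat}
L.~Chizat and F.~Bach.
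Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss.
In \emph{COLT}, 2020. arXiv:2002.04486.

\bibitem{lyu}
K.~Lyu, Z.~Li, R.~Wang, and S.~Arora.
Gradient descent on two-layer nets: Margin maximization and simplicity bias.
In \emph{NeurIPS}, 2021. arXiv:2110.13905.

\bibitem{morwani}
D.~Morwani, J.~Batra, P.~Jain, and P.~Netrapalli.
Simplicity bias in 1-hidden layer neural networks.
arXiv:2302.00457, 2023.

\bibitem{neyshabur}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
In search of the real inductive bias: On the role of implicit regularization in deep learning.
In \emph{ICLR Workshop}, 2015.

\bibitem{phuong}
M.~Phuong and C.~H. Lampert.
The inductive bias of ReLU networks on orthogonally separable data.
In \emph{ICLR}, 2021.

\bibitem{shah}
H.~Shah, P.~Jain, and P.~Netrapalli.
Do input gradients highlight discriminative features?
In \emph{NeurIPS}, 2021. arXiv:2102.12781.

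\bibitem{srinivas}
S.~Srinivas, S.~Bordt, and H.~Lakkaraju.
Which models have perceptually-aligned gradients? An explanation via off-manifold robustness.
In \emph{NeurIPS}, 2023. arXiv:2305.19101.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{apx:proof}

\begin{proof}
{\bf The curve.} Round the corners of the square $[-3,3]\times[0,6]$ to obtain a smooth simple closed curve $Q$ that contains the segments $[-2,2]\times\{0\}$ and $\{\pm3\}\times[1,5]$.\footnote{Explicitly, let $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise, and let $Q$ be the set where the smooth function $\psi(|s|-2)+\psi(|t-3|-2)$ equals $\psi(1)$. Along each ray from $(0,3)$, this function starts at $0$, has positive derivative wherever it is positive, and eventually exceeds $\psi(1)$. Each ray therefore meets $Q$ once and transversally, so $Q$ is a smooth polar graph.}
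Let $\M_d$ be its image under $(s,t)\mapsto(s,t,t^2,\dots,t^{d-1})$. This map is a smooth embedding, since its first two coordinates are $(s,t)$.

\medskip\noindent
{\bf The data.} Draw $y\in\{-1,1\}$ and $t\in[1,2]$ uniformly and independently. With an independent coin, set
\begin{equation}
\label{eq:data}
x=\begin{cases}
(yt,0,\dots,0)&\text{with probability }p,\\
(3y,t,t^2,\dots,t^{d-1})&\text{with probability }1-p.
\end{cases}
\end{equation}
Let $\D$ be the law of $(x,y)$. It has a density on four arcs of $\M_d$, and
\begin{equation}
\label{eq:support}
(e_1,1),\,(-e_1,-1)\in\supp\D,\qquad yx_1\ge1\ \text{ on }\supp\D.
\end{equation}

\noindent
{\bf The classifier.} Let $\nu^\star$ give mass $1/2$ to each of the unit vectors $\theta_\pm=(\pm1/\sqrt2,\,\pm e_1/2,\,1/2)$. Then
\begin{equation}
\label{eq:network}
f(\nu^\star,x)=\frac{(1+x_1)_+-(1-x_1)_+}{4\sqrt2}.
\end{equation}
On $\supp\D$ we have $yf(\nu^\star,x)=(1+|x_1|)/(4\sqrt2)\ge1/(2\sqrt2)$, so the test error is zero.

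No network has a larger margin. Indeed, every neuron satisfies
\begin{equation}
\label{eq:bound}
w\big[(b+a_1)_+-(b-a_1)_+\big]\;\le\;|w|\,\big(|a_1|+|b|\big)\;\le\;\frac{w^2+a_1^2+b^2}{\sqrt2}\;\le\;\frac1{\sqrt2}.
\end{equation}
The first step holds because both activations lie in $[0,|a_1|+|b|]$. The second is a rearrangement of $(|a_1|-|w|/\sqrt2)^2+(|b|-|w|/\sqrt2)^2\ge0$. Integrating \eqref{eq:bound} against any $\nu$ and using \eqref{eq:support} gives
\[
2m(\nu)\le f(\nu,e_1)-f(\nu,-e_1)\le1/\sqrt2\le2m(\nu^\star).
\]

\noindent
{\bf The gradient.} Almost surely $|x_1|>1$, and there $\nabla_xf(\nu^\star,x)=e_1/(4\sqrt2)$ by \eqref{eq:network}. In the first line of \eqref{eq:data}, only $x_1$ varies with $t$, so $e_1\in\T_x$. In the second line, $x_1$ does not vary with $t$, so $e_1\in\T_x^\perp$. The two probabilities are therefore $p$ and $1-p$.

\medskip
At this point Theorem~1 of \cite{bordt} is proved. Two additional claims remain.

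\medskip\noindent
{\bf No hyperplane contains the curve.} Suppose $c_0+c_1x_1+\dots+c_dx_d$ vanishes on $\M_d$. The first line of \eqref{eq:data} gives $c_0=c_1=0$. The second then gives $c_2t+\dots+c_dt^{d-1}=0$ on $[1,2]$, so all $c_i$ vanish.

\medskip\noindent
{\bf The maximizer is unique.} If $\nu$ is a maximizer, then equality holds throughout \eqref{eq:bound} for $\nu$-almost every neuron. The last two steps force $|w|=1/\sqrt2$, $a=\pm e_1/2$ and $|b|=1/2$. Since the left side is positive, $b=1/2$ and $wa_1>0$. Thus $\nu=\lambda\delta_{\theta_+}+(1-\lambda)\delta_{\theta_-}$ for some $\lambda\in[0,1]$. Both $f(\nu,e_1)=\lambda/\sqrt2$ and $-f(\nu,-e_1)=(1-\lambda)/\sqrt2$ must be at least $1/(2\sqrt2)$, so $\lambda=1/2$.
\end{proof}

\section{Connection with the example of Bordt et al.}
\label{apx:variants}

\subsection{Uniform data}

Lengthen the four straight sides of $Q$ to length $2R$, keeping the corner arcs unchanged and the bottom side at $[-R,R]\times\{0\}$. Let $\ell$ be the total length of the corners. Let $c:\R\to\R^{d-1}$ be the curve $(t,t^2,\dots,t^{d-1})$ reparametrized by arc length, with $c(0)=0$. Embed the plane by $(s,t)\mapsto(s,c(t))$, which preserves lengths. Draw $x$ uniformly from the part of the embedded curve where $|x_1|\ge1$, and put $y=\sign x_1$.

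Condition \eqref{eq:support} holds, and it was the only property of $\D$ used to show that $\nu^\star$ is the unique maximizer and has zero test error. The gradient is tangent almost everywhere on the horizontal sides and normal on the vertical sides. These have probabilities
\[
\frac{4R-4}{8R-4+\ell}\qquad\text{and}\qquad\frac{4R}{8R-4+\ell},
\]
and both exceed $0.49$ for large $R$.

\subsection{Narrow gaps}

Let $0<\epsilon\le1$. Suppose that $\supp\D$ contains $(\epsilon e_1,1)$ and $(-\epsilon e_1,-1)$, and that $yx_1\ge\epsilon$ on it. The network of \cite{bordt} gives mass $1/2$ to each of $(\pm1/\sqrt2,\pm\kappa e_1,\kappa\epsilon)$, where $\kappa=(2+2\epsilon^2)^{-1/2}$. On the support it has $yf=(\epsilon+|x_1|)/(4\sqrt{1+\epsilon^2})$, so its margin is $\epsilon/(2\sqrt{1+\epsilon^2})$.

For any neuron, let $\Delta=|(b+\epsilon a_1)_+-(b-\epsilon a_1)_+|$. As before, $\Delta\le\epsilon|a_1|+|b|$. Since the ReLU is $1$-Lipschitz, also $\Delta\le2\epsilon|a_1|$. Adding these bounds with weights $2\epsilon^2$ and $1-\epsilon^2$, and applying the Cauchy--Schwarz inequality, gives
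\[
(1+\epsilon^2)\Delta\le2\epsilon\big(|a_1|+\epsilon|b|\big)\le2\epsilon\sqrt{1+\epsilon^2}\,\sqrt{a_1^2+b^2}.
\]
On the unit sphere, $2|w|\sqrt{a_1^2+b^2}\le1$. Hence every network $\nu$ satisfies
\[
2m(\nu)\le f(\nu,\epsilon e_1)-f(\nu,-\epsilon e_1)\le\mathbb{E}_\nu\,|w|\Delta\le\frac{\epsilon}{\sqrt{1+\epsilon^2}},
\]
and the network of \cite{bordt} has maximum margin.

\end{document}
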